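\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\regret}{\textup{Reg}}
\newcommand{\dualgap}{\textup{D-Gap}}
\newcommand{\neregret}{\textup{NE-Reg}}
\newcommand{\KL}{\textup{KL}}
\begin{document}
\title{A Short Analysis of the Online Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Meng and Liu proved that the Online Proximal Point Method (OPPM) bounds both
players' regrets in a time-varying convex-concave game by the smaller of a
payoff-variation term and a path-length term. We give a short proof of this
theorem, keeping its algorithm, learning rates and hypotheses. The adaptive rate
is handled by cutting the run at the last round in which the rate exceeds a
threshold. The same cut proves their bounds for one predictor and for several
predictors, with no appeal to a known regret bound. We also show that their
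doubling variants incur a logarithmic term that two of their statements omit.
Finally, if the algorithm may be changed, multiplicative weights with a constant
rate gives a still shorter proof of a stronger bound, linear in the path length.
\keywords{Online Saddle Point Problem \and Proximal Point Method \and
Duality Gap \and Adaptive Learning Rates.}
\end{abstract}

\section{Introduction}

In the Online Saddle Point (OSP) problem~\cite{cardoso}, two players commit in
round $t$ to a pair $(x_t,y_t)\in X\times Y$, which they may choose together.
They then learn a continuous payoff $f_t$, convex in the minimizing variable $x$
and concave in the maximizing variable $y$. Fix best responses
$x'_t\in\arg\min_x f_t(x,y_t)$ and $y'_t\in\arg\max_y f_t(x_t,y)$. Performance is
measured in two ways~\cite{zhang}:
\begin{itemize}
\item[1)] the duality gap
$\dualgap_T=\sum_{t=1}^T\bigl(f_t(x_t,y'_t)-f_t(x'_t,y_t)\bigr)$;
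\item[2)] the dynamic Nash equilibrium regret
\[
\neregret_T=\Bigl|\sum\nolimits_{t=1}^T
\bigl(f_t(x_t,y_t)-\max\nolimits_y\min\nolimits_x f_t(x,y)\bigr)\Bigr|.
\]
\end{itemize}

The central result of Meng and Liu~\cite[Theorem~2]{ML} bounds each player's
regret under OPPM, and hence both metrics, by $O(1+\min\{V_T,\sqrt{(1+C)T}\})$.
Here $V_T$ is the variation of the payoffs, and $C$ is a known bound on the path
length $C_T$ of the best responses. The difficulty is a feedback loop. The
learning rate is inversely proportional to a delayed sum of errors, and those
errors depend on the learning rate and on the motion of both best responses.
The proof in~\cite{ML} subtracts that motion from the errors, truncates the
result, and estimates the square of its sum.

\begin{table}[t]
\centering\setlength{\tabcolsep}{.6em}
\caption{Bounds proved here for $\dualgap_T$ and $\neregret_T$. The first three
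rows are the bounds summarized in~\cite{ML}, for the same algorithms. The
quantities $V'_T$ and $V_T^k$ are total prediction errors.}
\label{tab}
\begin{tabular}{ll}
\toprule
Algorithm & Bound\\
\midrule
OPPM & $\widetilde O\bigl(1+\min\{V_T,\sqrt{(1+C_T)T}\}\bigr)$\\[2pt]
OptOPPM & $\widetilde O\bigl(1+\min\{V'_T,\sqrt{(1+C_T)T}\}\bigr)$\\[2pt]
OptOPPM, $d$ predictors &
$\widetilde O\bigl(1+\min\{V^1_T,\dots,V^d_T,\sqrt{(1+C_T)T}\}\bigr)$\\[2pt]
Constant-rate method & $O\bigl(1+\min\{V^1_T,\dots,V^d_T,C_T\}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Contributions}
We break the loop with one observation. While the rate exceeds a threshold, the
accumulated error is small by the very definition of the rate. Afterwards, the
errors obey the estimates for a constant rate. Delay and moving best responses
then need no special treatment. The resulting proof of the main theorem
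(Theorem~\ref{thm:main}) occupies Appendices~\ref{app:lemma}
and~\ref{app:main}.

We keep the regret decomposition of~\cite{ML}, which is built into the learning
rate, and its telescoping estimate for $V_T$. We dispense with the auxiliary
error sequence, the squared-sum estimates, and the separate stability lemma.
In the multi-predictor case, the same observation replaces the small-loss
theorem that~\cite{ML} imports from~\cite{CO}. Table~\ref{tab} lists the results.

One correction is needed. When $C$ is found by doubling, Theorems~3 and~5
of~\cite{ML} state the variation bounds without any logarithm. In that form they
fail (Proposition~\ref{prop:log}), and we prove them with the necessary additive
term. Theorems~2, 4 and~6 and the summary table of~\cite{ML} are proved at full
strength.

\subsubsection{Related Work}
The analysis in~\cite{ML} and its precursor~\cite{ML23} extends the one-player
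analysis of Campolongo and Orabona~\cite{CO}. Later papers treat arbitrary
comparators~\cite{MLL} and other metrics and payoff classes~\cite{VB}. We know of
no later proof of the OPPM theorem.

Tuning a rate by accumulated errors is the idea behind AdaHedge~\cite{ada}, and
Orseau and Hutter~\cite{iso} develop a general comparison of such rates with the
best fixed rate. Cutting a run where the rate crosses a threshold is also a known
device, used for example by Bach and Levy~\cite{BL}. Our contribution is to show
that this cut suffices for all the tuning arguments of~\cite{ML}. The
constant-rate method combines the weighted majority argument~\cite{LW}, the
strategy of repeating the last minimizer~\cite{yang,CO}, and the convexity of gap
functions, which is also exploited in~\cite{VB}.

\section{Preliminaries}

Write $s_+=\max\{s,0\}$ and $\rho(f,h)=\max_{X\times Y}|f-h|$, and put
\[
V_T=\sum_{t=2}^T\rho(f_t,f_{t-1}),\quad
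C^1_T=\sum_{t=2}^T\|x'_t-x'_{t-1}\|,\quad
C^2_T=\sum_{t=2}^T\|y'_t-y'_{t-1}\|,
\]
and $C_T=C_T^1+C_T^2$. Empty sums are zero. Constants in $O$ depend only on the
constants in the assumptions, the initialization parameters, and the number of
predictors. The symbol $\widetilde O$ also hides powers of $\log(2T)$. We display
the additive constant that is implicit in~\cite{ML}. It is unavoidable, since
the first round can have positive regret when $V_T=0$.

For a convex regularizer $\phi$, each iterate $v$ carries a subgradient $v^\phi$,
and
\[
B_\phi(u,v)=\phi(u)-\phi(v)-\langle v^\phi,u-v\rangle .
\]
This is the Fenchel coupling written $B_\phi(u,v^\phi)$ in~\cite{ML}.
A \emph{proximal step} from $v$ for a convex loss $\ell$ is a minimizer $v_+$ of
$\eta\ell+B_\phi(\cdot,v)$ over the feasible set. As in~\cite{ML}, $v_+^\phi$ is
the subgradient in the optimality condition: for some $g\in\partial\ell(v_+)$,
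we have $\langle\eta g+v_+^\phi-v^\phi,v_+-u\rangle\le0$ for all feasible $u$.
Convexity gives the usual three-point inequality~\cite{CT}:
\begin{equation}\label{eq:prox}
\begin{aligned}
\eta\bigl(\ell(v_+)-\ell(u)\bigr)&\le\langle v^\phi-v_+^\phi,v_+-u\rangle\\
&=B_\phi(u,v)-B_\phi(u,v_+)-B_\phi(v_+,v).
\end{aligned}
\end{equation}

\section{Main Results}

We first record the hypotheses and the relation between the metrics. We then
state the lemma on learning rates and the guarantees for each algorithm. The
proofs are in the Technical Appendix.

\subsection{Assumptions}

The standing hypotheses are those of~\cite{ML}.
\begin{itemize}
\item[(A1)] $X$ and $Y$ are compact convex subsets of normed spaces, with
diameters $D_X$ and $D_Y$.
\item[(A2)] Payoffs and predictors are convex-concave, with subgradients in $x$
and supergradients in $y$ bounded by $G_X$ and $G_Y$. We use only the resulting
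Lipschitz bounds.
\item[(A3)] The regularizers $\phi$ on $X$ and $\psi$ on $Y$ are $1$-strongly
convex, so both couplings are at least $\frac12\|u-v\|^2$. The functions
$B_\phi(\cdot,v)$ and $B_\psi(\cdot,v)$ are Lipschitz with constants $L_\phi$ and
$L_\psi$.
\end{itemize}
Let $D$, $G$ and $L$ be the larger constant in each pair. We take the Lipschitz
constants to be positive and fix $\epsilon>0$. Since $B_\phi(v,v)=0$, we have
$0\le B_\phi\le L_\phi D_X$. Pairing the terms with the same second argument
therefore gives, for any $u_t,v_t\in X$,
\begin{equation}\label{eq:tel}
\sum_{t=s}^T\bigl(B_\phi(u_t,v_t)-B_\phi(u_t,v_{t+1})\bigr)
\le L_\phi\Bigl(D_X+\sum_{t=s+1}^T\|u_t-u_{t-1}\|\Bigr).
\end{equation}

\subsection{Performance Metrics}

The individual regrets are
\[
\regret^1_T=\sum_{t=1}^T\bigl(f_t(x_t,y_t)-f_t(x'_t,y_t)\bigr),\quad
\regret^2_T=\sum_{t=1}^T\bigl(f_t(x_t,y'_t)-f_t(x_t,y_t)\bigr).
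\]
Both $f_t(x_t,y_t)$ and $\max_y\min_x f_t(x,y)$ lie between $f_t(x'_t,y_t)$ and
$f_t(x_t,y'_t)$. Hence $\neregret_T\le\dualgap_T=\regret_T^1+\regret_T^2$, and it
is enough to bound the individual regrets.

\subsection{Adaptive Learning Rates}

Part~(a) of the next lemma is Abel's inequality. Part~(b) is the cut described in
the introduction.

\begin{lemma}\label{lem}
Let $K,\eta_1,\dots,\eta_T>0$.
\begin{itemize}
\item[(a)] If $\eta_1\ge\dots\ge\eta_T$ and real numbers $p_t$ satisfy
$\sum_{t=s}^T\eta_tp_t\le K$ for every $s$, then $\sum_{t=1}^Tp_t\le K/\eta_T$.
\item[(b)] Let $M_t=\sum_{\tau=1}^t\Delta_\tau$, where $0\le\Delta_\tau\le A$.
If $\eta_tM_{t-2}\le K$ for all $t\le T$, then for every $\eta>0$,
\[
M_T\le\frac K\eta+2A+\sum_{t\le T:\ \eta_t\le\eta}\Delta_t .
\]
\end{itemize}
\end{lemma}

\subsection{Online Proximal Point Method}

OPPM starts anywhere and takes $(x_{t+1},y_{t+1})$ to be the saddle point on
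$X\times Y$ of
\[
f_t(x,y)+\bigl(B_\phi(x,x_t)-B_\psi(y,y_t)\bigr)/\eta_t .
\]
Its learning rate is defined from the errors
\begin{align*}
e_t^1&=f_t(x_t,y_t)-f_t(x'_t,y_t)-f_t(x_{t+1},y_{t+1})+f_t(x'_{t+1},y_{t+1}),\\
e_t^2&=f_t(x_t,y'_t)-f_t(x_t,y_t)-f_t(x_{t+1},y'_{t+1})+f_t(x_{t+1},y_{t+1}).
\end{align*}
Put $\Sigma_t=\max_{i=1,2}\bigl(\sum_{\tau=1}^te^i_\tau\bigr)_+$ and
$\Delta_t=(\Sigma_t-\max_{0\le\tau<t}\Sigma_\tau)_+$.

\begin{theorem}[Regret of OPPM; Theorem~2 of~\cite{ML}]\label{thm:main}
Let $C\ge C_T$, $K=L(2D+C)$ and
$\eta_t=K/\bigl(\epsilon+\sum_{\tau=1}^{t-2}\Delta_\tau\bigr)$. For $i=1,2$,
\[
\regret^i_T\le\epsilon+12GD+\min\bigl\{4V_T,\ 2GC_T+4G\sqrt{3KT}\bigr\}.
\]
In particular, $\regret^i_T=O\bigl(1+\min\{V_T,\sqrt{(1+C)T}\}\bigr)$, which is
$O(1)$ for stationary payoffs.
\end{theorem}

\subsection{Optimistic OPPM}

OptOPPM receives a predictor $h_t$ and plays the saddle point $(x_t,y_t)$ of
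\[
h_t(x,y)+B_\phi(x,\tilde x_t)/\eta_t-B_\psi(y,\tilde y_t)/\gamma_t .
\]
It obtains $\tilde x_{t+1}$ by a proximal step from $\tilde x_t$ for
$f_t(\cdot,y_t)$ with rate $\eta_t$. It obtains $\tilde y_{t+1}$ by a proximal
step from $\tilde y_t$ for $-f_t(x_t,\cdot)$ with rate $\gamma_t$. Write
$r_t=f_t-h_t$ and $V'_T=\sum_{t=1}^T\rho(f_t,h_t)$, and set
\begin{align*}
\delta^1_t&=r_t(x_t,y_t)-r_t(\tilde x_{t+1},y_t)-B_\phi(\tilde x_{t+1},x_t)/\eta_t,\\
\delta^2_t&=r_t(x_t,\tilde y_{t+1})-r_t(x_t,y_t)-B_\psi(\tilde y_{t+1},y_t)/\gamma_t .
\end{align*}

\begin{theorem}[Regret of OptOPPM; Theorem~4 of~\cite{ML}]\label{thm:opt}
Let $C^i\ge C^i_T$, $K_1=L_\phi(D_X+C^1)$ and $K_2=L_\psi(D_Y+C^2)$. Take
$\eta_t=K_1/(\epsilon+\sum_{\tau<t}\delta^1_\tau)$ and
$\gamma_t=K_2/(\epsilon+\sum_{\tau<t}\delta^2_\tau)$. For $i=1,2$, we have
$\delta^i_t\ge0$ and
\[
\regret^i_T\le\epsilon+\min\bigl\{4V'_T,\ 8GD+4G\sqrt{2K_iT}\bigr\}.
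\]
\end{theorem}

\subsection{Unknown Path Length}

Algorithms~1 and~2 of~\cite{ML} replace $C$, or each $C^i$, by a positive guess.
Once per round, the guess is doubled if the observed path length exceeds it.
This test precedes the choice of the rate in OPPM and follows it in OptOPPM.
The proof in~\cite{ML} treats the stages between doublings as separate runs, so
that the sums defining the rates are reset. The printed algorithms have no reset.
We cover both versions.

\begin{theorem}[Performance with Doubling]\label{thm:double}
Let $V=V_T$ for OPPM and $V=V'_T$ for OptOPPM, and let $\lambda=\log(2+C_T)$.
The individual regrets, $\dualgap_T$ and $\neregret_T$ are
\begin{align*}
&O\bigl(\min\{V+\lambda,\ \sqrt{(1+C_T)T}\}\bigr)&&\text{with resets},\\
&O\bigl(\min\{(1+V)\lambda,\ \sqrt{(1+C_T)T}\}\bigr)&&\text{without resets}.
\end{align*}
\end{theorem}

The term $\lambda$ comes from the additive constants of the stages, which are
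dropped in~\cite{ML}. It cannot be removed, even for stationary payoffs.

\begin{proposition}\label{prop:log}
Fix $\epsilon$ and the initial guesses. For each of the two algorithms, with or
without resets, and each $T\ge2$, there is an instance with $V=0$ and
$\dualgap_T=\Omega(\log T)$, in which $D$, $G$ and $L$ do not depend on $T$.
\end{proposition}

\subsection{Optimistic OPPM with Multiple Predictors}

Given predictors $h^1_t,\dots,h^d_t$, put $V^k_T=\sum_{t=1}^T\rho(f_t,h^k_t)$.
Algorithm~3 of~\cite{ML} runs OptOPPM with doubling on
$h_t=\sum_k\omega^k_th^k_t$. It keeps an integer $N>d$, doubled whenever $t>N$.
The weights lie in the set $S_N$ of probability vectors with all entries at least
$1/N$. Let $\ell^k_t$ be the largest value of $|f_t-h^k_t|$ at $(x_t,y_t)$,
$(\tilde x_{t+1},y_t)$ and $(x_t,\tilde y_{t+1})$. The update is
\begin{gather*}
\omega_{t+1}=\arg\min_{\omega\in S_N}\ \theta_t\langle\ell_t,\omega\rangle
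+\KL(\omega,\omega_t),\qquad
\theta_t=\frac{\ln N}{\epsilon+\sum_{\tau<t}\sigma_\tau},\\
\sigma_t=\langle\ell_t,\omega_t-\omega_{t+1}\rangle
-\KL(\omega_{t+1},\omega_t)/\theta_t .
\end{gather*}

\begin{theorem}[Multiple Predictors; Theorem~6 of~\cite{ML}]\label{thm:multi}
Suppose that $\rho(f_t,h^k_t)\le L_\infty$ for all $t,k$ and some constant
$L_\infty>0$. Then
\[
\dualgap_T,\ \neregret_T
=\widetilde O\bigl(1+\min\{V^1_T,\dots,V^d_T,\sqrt{(1+C_T)T}\}\bigr).
\]
\end{theorem}

\subsection{A Constant-Rate Alternative}

If one asks only for some algorithm with these guarantees, neither proximal steps
nor tuning are needed. For $k=1,\dots,d$, let $z^k_t$ be a saddle point of
$h^k_t$. Every continuous convex-concave function on a product of compact convex
sets has one~\cite{sion}. Add the candidate $z^0_t=(x'_{t-1},y'_{t-1})$, with
$z^0_1$ arbitrary. Writing $g_t(x,y)=f_t(x,y'_t)-f_t(x'_t,y)$, play the convex
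combination
\begin{equation}\label{eq:mw}
(x_t,y_t)=\sum_{k=0}^d\pi^k_tz^k_t,\qquad
\pi^k_t\propto\prod_{\tau<t}\Bigl(1-\frac{g_\tau(z^k_\tau)_+}{4GD}\Bigr).
\end{equation}

\begin{theorem}[Performance of the Constant-Rate Method]\label{thm:mw}
Under (A1) and (A2), with $D>0$, the rule~\eqref{eq:mw} satisfies
\[
\dualgap_T\le\min\{4V^1_T,\dots,4V^d_T,\ 2GC_T\}+4GD\bigl(1+\ln(d+1)\bigr).
\]
\end{theorem}

Here, as elsewhere, $C_T$ is measured along the run of the algorithm in question.
Since $C_T\le\sqrt{2DC_TT}$ and $f_{t-1}$ may serve as a predictor, this rule
attains every bound in Table~\ref{tab} without factors of $\log T$. It also shows
that the lower bound $\Omega(\sqrt{(1+C_T)T})$ of~\cite[Theorem~1]{ML} cannot be
forced on all algorithms with $C_T=o(T)$. Without a restriction on $C_T$, that
lower bound is immediate when $D_X>0$. Take $f_t=G_X\|x-a_t\|$, where $a_t\in X$
is farthest from $x_t$. Then $\dualgap_T\ge G_XD_XT/2$, while $C_T\le2DT$.

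\section{Conclusion}

The guarantees for OPPM and its optimistic variants follow from the three-point
inequality, Abel's inequality, and one cut of the run. Doubling has an
unavoidable logarithmic cost for these algorithms. A constant-rate mixture of
predicted saddle points and previous best responses avoids that cost.

\clearpage
\appendix
\begin{center}\Large\textbf{Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

\begin{proof}
(a) With $1/\eta_0=0$, we have
$\sum_tp_t=\sum_s(1/\eta_s-1/\eta_{s-1})\sum_{t\ge s}\eta_tp_t$. The weights
$1/\eta_s-1/\eta_{s-1}$ are nonnegative and add up to $1/\eta_T$.

(b) If no rate exceeds $\eta$, there is nothing to prove. Otherwise let $s$ be
the last round with $\eta_s>\eta$. Then $M_s\le M_{s-2}+2A\le K/\eta+2A$, and
every later increment occurs in the displayed sum. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

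\begin{proof}
Let $(x'_{T+1},y'_{T+1})$ be any point of $X\times Y$. It does not affect the
first $T$ rounds. The $\Delta_t$ are the increments of the running maximum
$M_t=\max_{\tau\le t}\Sigma_\tau$, so $\eta_t=K/(\epsilon+M_{t-2})$ is
nonincreasing and $\Delta_t\le\max_i|e^i_t|$.

We write the estimates for Player~1. Those for Player~2 follow by exchanging the
variables and negating $f_t$. Put
\[
q_t(x,y,u)=f_t(x,y)-f_t(u,y),\qquad w_t=(x_t,y_t,x'_t).
\]
Then $|q_t|\le GD$, $\regret^1_T=\sum_tq_t(w_t)$, and
$e^1_t=q_t(w_t)-q_t(w_{t+1})$.

\emph{Regret.} The point $x_{t+1}$ is a proximal step from $x_t$ for
$f_t(\cdot,y_{t+1})$. By~\eqref{eq:prox}, the numbers $p_t=q_t(w_{t+1})$ satisfy
\[
\eta_tp_t\le B_\phi(x'_{t+1},x_t)-B_\phi(x'_{t+1},x_{t+1}).
\]
By~\eqref{eq:tel}, their weighted tail sums are at most $L(2D+C_T)\le K$.
Lemma~\ref{lem}(a) gives
\begin{equation}\label{eq:reg}
\regret^1_T=\sum_{t=1}^T(e^1_t+p_t)\le M_T+K/\eta_T\le\epsilon+2M_T .
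\end{equation}

\emph{Variation bound.} For every $s\le T$,
\begin{equation}\label{eq:var}
\sum_{t=1}^se^1_t=q_1(w_1)-q_s(w_{s+1})+\sum_{t=2}^s(q_t-q_{t-1})(w_t)
\le2GD+2V_T .
\end{equation}
The same holds for Player~2, so $M_T\le2GD+2V_T$.

\emph{Path-length bound.} Taking $u=x_t$ in~\eqref{eq:prox} gives
$\|x_{t+1}-x_t\|^2\le\eta_tG\|x_{t+1}-x_t\|$. Thus each player moves by at most
$\eta_tG$. Since $q_t$ has Lipschitz constants $G$, $2G$ and $G$ in its three
arguments,
\[
\Delta_t\le\max_i|e^i_t|\le3G^2\eta_t+G(C_{t+1}-C_t).
\]
Apply Lemma~\ref{lem}(b) with $A=2GD$ and $\eta=\sqrt{K/(3G^2T)}$. As
$C_{T+1}\le C_T+2D$,
\begin{equation}\label{eq:path}
M_T\le\frac K\eta+4GD+3G^2\eta T+GC_{T+1}\le6GD+GC_T+2G\sqrt{3KT}.
\end{equation}
Insert the two bounds on $M_T$ into~\eqref{eq:reg}. The asymptotic form follows
from $C_T\le\min\{C,2DT\}\le\sqrt{2DCT}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}

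\begin{proof}
By symmetry, consider Player~1. Both $x_t$ and $\tilde x_{t+1}$ are proximal steps
from $\tilde x_t$, for $h_t(\cdot,y_t)$ and $f_t(\cdot,y_t)$ respectively.
Apply~\eqref{eq:prox} to the first with comparator $\tilde x_{t+1}$ and to the
second with comparator $u$. Adding gives
\[
\eta_t\bigl(f_t(x_t,y_t)-f_t(u,y_t)-\delta^1_t\bigr)
\le B_\phi(u,\tilde x_t)-B_\phi(u,\tilde x_{t+1})-B_\phi(x_t,\tilde x_t).
\]
The choice $u=x_t$ shows that $\delta^1_t\ge0$. Inductively, the rates are
positive and nonincreasing. Now choose $u=x'_t$, call the bracket on the left
$p_t$, and put $M_t=\sum_{\tau\le t}\delta^1_\tau$. Then~\eqref{eq:tel} and
Lemma~\ref{lem}(a) give $\regret^1_T=M_T+\sum_tp_t\le\epsilon+2M_T$.

Since $\delta^1_t\le2\rho(f_t,h_t)$, we have $M_T\le2V'_T$. With
$s=\|x_t-\tilde x_{t+1}\|$, we also have
$\delta^1_t\le2Gs-s^2/(2\eta_t)\le\min\{2GD,2G^2\eta_t\}$. Lemma~\ref{lem}(b)
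yields
\begin{equation}\label{eq:opt}
M_T\le\inf_{\eta>0}\bigl(K_1/\eta+4GD+2G^2\eta T\bigr)=4GD+2G\sqrt{2K_1T},
\end{equation}
which completes the proof. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:double}}

\begin{proof}
Consider Player~1. Let $P_t=C_t$ for OPPM and $P_t=C^1_t$ for OptOPPM. Let $c_0$
be the initial guess and put $\kappa=1+2D/c_0$. After the test in round $t$, the
guess $c$ satisfies
\begin{equation}\label{eq:guess}
P_t/\kappa\le c\le\max\{c_0,2P_t\}.
\end{equation}
The upper bound follows from the doubling rule. The lower bound is clear if no
doubling occurs. If a guess $c'$ is doubled, induction gives
$P_t\le\kappa c'+2D\le2\kappa c'$.

A \emph{stage} is a maximal block of rounds in $\{1,\dots,T\}$ whose rates use the
same guess. By~\eqref{eq:guess}, there are $O(\lambda)$ stages, and the square
roots of their guesses have sum $O(\sqrt{1+C_T})$.

Take a stage with guess $c$ and last round $b$. The numerator of its rates is
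$K=\Theta(c)$, and $P_b\le P_{b-1}+2D=O(c)$. Let $M_b$ be the sum of the
$\Delta_t$, or of the $\delta^1_t$, from the last reset through round $b$. If there
is no reset, start from round~1. Let $V_{(b)}$ be the part of $V$ accumulated in
those same rounds.

Within the stage, the rates are nonincreasing and~\eqref{eq:tel} bounds the tail
sums of $\eta_tp_t$ by $O(K)$. By Lemma~\ref{lem}(a), the $p_t$ of this stage
contribute at most $O(1+M_b)$ to the regret. The rest of the total regret is
$\sum_te^1_t$ or $\sum_t\delta^1_t$, which is at most the sum of $M_b$ over the
stages.

The estimates~\eqref{eq:var}, \eqref{eq:path} and~\eqref{eq:opt} require of the
rates only that $\eta_tM_{t-2}\le K$. This holds up to round $b$ because the
guesses never decrease. Together with $\delta_t^1\le2\rho(f_t,h_t)$ and
$P_b=O(\min\{c,T\})=O(\sqrt{cT})$, they give
\[
\regret^1_T\le\sum_{\text{stages}}O(1+M_b)
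\le\sum_{\text{stages}}O\bigl(1+\min\{V_{(b)},\sqrt{cT}\}\bigr).
\]
The terms $1+\sqrt{cT}$ add up to $O(\sqrt{(1+C_T)T})$. With resets, the
$V_{(b)}$ add up to at most $V$. Without resets, each is at most $V$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:log}}

\begin{proof}
Use $\phi(x)=x^2/2$, $\psi(y)=y^2/2$ and $X=[-1,1]$, with $D=L_\phi=L_\psi=2$.

\emph{OPPM.} Let $Y=X$ and $f_t=axy$, where $0<a\le1$, so that $G=1$ is valid.
Write $z_t=x_t+\mathrm iy_t$ and start from $z_1=1$. The unconstrained update is
$z_{t+1}=z_t/(1-\mathrm ia\eta_t)$. It stays in the unit disc, so it is also the
constrained update. It turns $z_t$ counterclockwise by at most $a\eta_t$.

Put $Q_t=1+a\sum_{\tau<t}\eta_\tau$. The best responses are
$-\operatorname{sign}y_t$ and $\operatorname{sign}x_t$, with any choice at zero.
Their path gains at most $2$ for each passage of $z_t$ through a half-axis, so
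$C_t\le2Q_t$. By~\eqref{eq:guess}, $\eta_t\le\beta Q_t$ for some $\beta\ge1$
depending only on $\epsilon$ and $c_0$. Hence $Q_{t+1}\le(1+a\beta)Q_t$.

Choose $a=\ln T/(4\beta T)$. Then $\eta_t\le\beta T^{1/4}$ for $t\le T$, and
\[
|z_t|^{-2}=\prod_{\tau<t}(1+a^2\eta_\tau^2)
\le\exp\frac{(\ln T)^2}{16\sqrt T}\le \mathrm e .
\]
The gap in round $t$ is $a(|x_t|+|y_t|)\ge a/2$. Therefore
$\dualgap_T\ge\ln T/(8\beta)$, although $V_T=0$.

\emph{OptOPPM.} Let $Y=\{0\}$, $\tilde x_1=0$ and $h_t=f_t=(-1)^tx/(2\eta_t)$.
This is well defined because $\eta_t$ is determined before round $t$. Then
$\tilde x_{t+1}=x_t$ and $\delta^1_t=0$. The plays are $\frac12,0,\frac12,0,\dots$,
and the best responses are $1,-1,1,-1,\dots$. By~\eqref{eq:guess},
$\eta_1\le\eta_t=O(t)$. Thus $G=1/(2\eta_1)$ is valid, and round $t$ has gap at
least $1/(4\eta_t)=\Omega(1/t)$, although $V'_T=0$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}

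\begin{proof}
Prediction errors entered the preceding proofs only through
$\delta^i_t\le2\rho(f_t,h_t)$. Here
$\delta^i_t\le2\langle\ell_t,\omega_t\rangle$, so Theorem~\ref{thm:double} holds
with $V$ replaced by $\Lambda=\sum_t\langle\ell_t,\omega_t\rangle$. It suffices to
prove $\Lambda\le2V^k_T+O(\log^3(2T))$ for each $k$.

Since $\omega_t$ is feasible in the update, $\sigma_t\ge0$. Clearly
$\sigma_t\le L_\infty$. Using $\ln s\le s-1$, and then
$\mathrm e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get
\begin{align*}
\theta_t\sigma_t
&=\theta_t\langle\ell_t,\omega_t\rangle
+\sum_j\omega^j_{t+1}\ln\frac{\omega^j_t\mathrm e^{-\theta_t\ell^j_t}}{\omega^j_{t+1}}\\
&\le\sum_j\omega^j_t\bigl(\theta_t\ell^j_t+\mathrm e^{-\theta_t\ell^j_t}-1\bigr)
\le\tfrac12\theta_t^2L_\infty\langle\ell_t,\omega_t\rangle .
\end{align*}
Put $M=\sum_{t\le T}\sigma_t$, and let $N_T$ be the final value of $N$.
Lemma~\ref{lem}(b) gives, for every $\theta>0$,
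\begin{equation}\label{eq:hedge}
M\le(\ln N_T)/\theta+2L_\infty+\theta L_\infty\Lambda/2 .
\end{equation}

There are $m=O(\log(2T))$ blocks on which $N$ is constant, and each has at most
$N$ rounds. On such a block, let $u\in S_N$ have all entries other than the $k$th
equal to $1/N$. Then $\langle\ell_t,u\rangle\le\rho(f_t,h^k_t)+dL_\infty/N$.
For $p_t=\langle\ell_t,\omega_t-u\rangle-\sigma_t$, inequality~\eqref{eq:prox}
with the negative entropy reads
\[
\theta_tp_t\le\KL(u,\omega_t)-\KL(u,\omega_{t+1}).
\]
As $0\le\KL\le\ln N$ on $S_N$, Lemma~\ref{lem}(a) bounds the sum of the $p_t$ over
the block by $\epsilon+M$. Adding the blocks gives
\[
\Lambda\le V^k_T+m(dL_\infty+\epsilon)+(m+1)M .
\]
Take $\theta=1/((m+1)L_\infty)$ in~\eqref{eq:hedge}. Then
$(m+1)M\le\Lambda/2+O(\log^3(2T))$, which proves the required bound. If the sum of
the $\sigma_t$ is reset whenever $N$ doubles, apply the same calculation to each
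block with $m=1$ and add. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:mw}}

\begin{proof}
The function $g_t$ is jointly convex, and $g_t(x_t,y_t)$ is the gap in round $t$.
Since $g_t(x'_t,y'_t)=0$,
\[
g_t(x,y)\le G\bigl(\|x-x'_t\|+\|y-y'_t\|\bigr)\le2GD .
\]
Put $E_k=\sum_{t\le T}g_t(z^k_t)_+$. The last display gives $E_0\le2GD+GC_T$.
A saddle point $(x,y)$ of $h^k_t$ satisfies $h^k_t(x,y'_t)\le h^k_t(x'_t,y)$, so
$E_k\le2V^k_T$ for $k\ge1$.

Let $W_t$ be the sum of the $d+1$ products in~\eqref{eq:mw}. By convexity,
\[
\frac{W_{t+1}}{W_t}=1-\sum_k\pi^k_t\frac{g_t(z^k_t)_+}{4GD}
\le\exp\Bigl(-\frac{g_t(x_t,y_t)}{4GD}\Bigr).
\]
Since $1-s\ge\mathrm e^{-2s}$ on $[0,\frac12]$, for every $k$ we have
\[
\exp\Bigl(-\frac{E_k}{2GD}\Bigr)\le W_{T+1}
\le(d+1)\exp\Bigl(-\frac{\dualgap_T}{4GD}\Bigr).
\]
Taking logarithms gives $\dualgap_T\le2E_k+4GD\ln(d+1)$, and the bounds on $E_k$
finish the proof. \qed
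\end{proof}

\end{document}
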